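\documentclass[a4paper]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}

\title{Locking and hidden Tikhonov regularization\\ in multiresolution optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MR/OPT strategy minimizes a fine-grid objective function over the nested spaces generated by interpolatory prediction of degree $n$. We ask what its sub-optimal solutions converge to when the finest level $L$ grows. Suppose that the objective involves $p$-th powers of differences of order $m$, and let $s$ be the $L^p$ smoothness exponent of the prediction. For $s<m\le n$ we prove that there is a sharp transition at the level $k^*=L(m-s)/(n+1-s)$. Far below this level, the sub-optimal solutions collapse to polynomials. Far above it, they solve the original problem. At a bounded distance from it, they solve a different problem, in which a Tikhonov penalty on the derivatives of order $n+1$ has been added to the objective. For quadratic leading terms the result extends to $m=n+1$. We also explain the behavior of MR/OPT on the non-convex MOREBV problem, left open by Donat and L\'opez-Ure\~na. Linear prediction gives sub-optimal solutions of size $O(2^{k-L})$ at level $k$, while every higher degree converges with order exactly two.
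\end{abstract}

\section{Introduction}

The discretization of a variational problem on a grid of spacing $h_L\asymp2^{-L}$ leads to a problem of the form
\begin{equation}\label{eq:problem}
\text{find } z_{\min}\in X_L \text{ such that } F_L(z_{\min})=\min_{z\in X_L}F_L(z),
\end{equation}
where $X_L$ is a large space of grid functions. The MR/OPT strategy of Donat and L\'opez-Ure\~na \cite{DL} approaches \eqref{eq:problem} through Harten's multiresolution framework \cite{Harten}. At each level $k\le L$ it minimizes $F_L$ over the data that can be predicted from the $k$-th grid by repeated interpolation of degree $n$. The minimizer $z^{L,k+1}$ is called a \emph{sub-optimal solution}. No coarse discretization is needed, so $F_L$ can be a black box.

For suitable convex problems with smooth solutions, it is proved in \cite{DL} that $\|z^{L,k+1}-z_{\min}\|_\infty=O(h_k^{n+1})$. The constant depends on $F_L$, hence on $L$. The last experiment in \cite{DL}, the least-squares problem MOREBV, behaves differently: there is no decay for $n=1$, and the rate is close to $2$ for both $n=3$ and $n=5$.

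These facts suggest a question. Since the user never specifies a coarse problem, \emph{which continuous problem does the $k$-th step of MR/OPT solve when $L$ is large?}

We show that it need not be the original one. The answer depends on the order $m$ and the growth exponent $p$ of the objective, and on the $L^p$ smoothness exponent $s$ of the prediction. If $m<s$, the approximation error is bounded independently of $L$. If $s<m\le n+1$, it is comparable to
\[
\min\{1,\sigma_{k,L}\},\qquad \sigma_{k,L}:=h_k^{\,n+1-s}\,h_L^{\,s-m}
\]
for smooth non-polynomial solutions (Theorem~\ref{thm:law}). A fixed fraction of the levels is therefore \emph{locked}. Our main result, Theorem~\ref{thm:limit}, identifies the limit problem. If $F$ is the continuous functional, the $k$-th step asymptotically minimizes
\[
F(u)+t\sum_{i=1}^d\int a_i(x)\,|D_i^{n+1}u|^p\,dx,\qquad t\asymp\sigma_{k,L}^{\,p}.
\]
The number $t$ is explicit, and the weights $a_i$ depend only on the growth of the integrand at infinity. Thus MR/OPT follows a Tikhonov regularization path, with a parameter that decreases geometrically from level to level. Theorem~\ref{thm:morebv} then accounts for both observations on MOREBV.

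\subsection{Related Work}

The analysis of one-way multilevel methods, from cascadic multigrid \cite{BD} to the recent work \cite{RMF}, usually starts from coarse problems that are consistent discretizations of one continuous problem. The auxiliary problems of MR/OPT are instead of Galerkin type, and their consistency is the point at issue.

In linear multigrid, transfer operators are classically chosen by their \emph{order}. Hemker's rule \cite{Hemker} compares $2(n+1)$ with the order $2m$ of the equation, and Yavneh \cite{Yavneh} uses Fourier analysis to study how well Galerkin coarse operators approximate the fine one. Charina, Donatelli, Romani and Turati \cite{CDRT} give sufficient conditions for subdivision schemes to be good transfer operators. The locking found here is governed by \emph{smoothness}. For example, cubic prediction satisfies Hemker's rule strictly when $m=3$, and it still locks.

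The closest precedents concern the energy of iterated prolongations. Its growth was studied for nonconforming finite elements by Oswald \cite{Oswald} and Chen \cite{Chen}. It is also well known that piecewise constant aggregation inflates the Dirichlet energy by a fixed factor per level \cite{Braess}, and our case $m=n+1$ is of the same nature. The appendices of \cite{DL} propose, without proof, that the roughness of linear prediction and the corners of the domain are responsible for the MOREBV results. We confirm both suggestions. We have not found the critical level or the higher-order limit problem in the literature. The term locking is borrowed from finite element theory \cite{BS}.

The exponent $s$ is classical \cite{Jia}, as is the convergence theory of subdivision in Sobolev spaces \cite{JJL}. We need two finer facts: growth bounds without logarithmic factors, and the strict dependence of $s$ on $p$. Bounds of the first kind go back to the invariant norms of \cite{Protasov}. For results of the second kind on Daubechies wavelets and wavelet packets, see \cite{DaLa,Nielsen}. We prove the versions we need directly.

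Section~\ref{sec:pred} collects the properties of the prediction operators. Section~\ref{sec:main} contains the error law and the limit problem. Section~\ref{sec:examples} treats a quadratic example and MOREBV, and Section~\ref{sec:concl} lists some open points. The facts on subdivision are proved in the Appendix.

\section{Interpolatory Prediction On The Cube}\label{sec:pred}

Let $n$ be odd, $r:=n+1$ and $\Omega:=(0,1)^d$. We fix an integer $J_0\ge r$ and set $h_k:=2^{-k}/J_0$ and $\cG^k:=h_k\Z^d\cap\overline\Omega$. We write $X_k$ for the functions on $\cG^k$ that vanish on $\partial\Omega$, and $\Q_n$ for the polynomials of degree at most $n$ in each variable.

We use the prediction operators of \cite{DL}. In one dimension, $P_k^{k+1}$ keeps the old values. At each midpoint it evaluates the polynomial of degree $n$ that interpolates the data at the $r$ nearest nodes of $\cG^k$. In $d$ dimensions we take tensor products. The composite operator $P_k^L:=P_{L-1}^L\cdots P_k^{k+1}$ reproduces $\Q_n$ and maps $X_k$ into $X_L$. It is \emph{local}: its value at $x$ depends only on the data within distance $O(h_k)$ of $x$. We put $I_k\varphi:=P_k^L(\varphi|_{\cG^k})$.

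On a grid of spacing $h$, the forward divided differences are denoted by $\partial_i$ and $\partial^\alpha$, and
\[
\|v\|_p:=\Big(h^d\sum_x|v(x)|^p\Big)^{1/p},\qquad \|v\|_{m,p}:=\sum_{|\alpha|\le m}\|\partial^\alpha v\|_p .
\]
Each sum runs over the nodes where its terms are defined. The corresponding distances are $\dist_p$ and $\dist_{m,p}$. Derivatives are denoted by $D_i$ and $D^\alpha$. For sequences on $\Z$, $|\cdot|_p$ is the unweighted $\ell^p$ norm and $\Delta$ is the undivided difference. The constants in $\lesssim$ and $\asymp$ never depend on the levels.

\subsection{The smoothness exponent}

Away from the boundary, the one-dimensional rule is the Deslauriers--Dubuc scheme \cite{DD}, which converges to continuous functions. Its symbol is \cite{Daub}
\[
2\cos^r(\xi/2)\,q(\xi),\qquad q(\xi):=\sum_{i=0}^{r/2-1}\binom{r/2-1+i}{i}\sin^{2i}(\xi/2)\ge1 .
\]
Hence, on the whole line, one refinement transforms the sequence $w$ of centered $r$-th divided differences into $Qw$, where
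\[
\widehat{Qw}(\xi)=2q(\xi)\,\widehat w(2\xi).
\]

\begin{proposition}\label{prop:growth}
For each $1\le p\le\infty$ there is a number $\rho_p$ such that, for all $w\in\ell^p(\Z)$ and $j\ge0$,
\begin{equation}\label{eq:growth}
2^{-j/p}|Q^jw|_p\asymp\rho_p^{\,j}\,|w|_p,\qquad |\Delta Qw|_p\asymp|Qw|_p .
\end{equation}
Moreover, $1\le\rho_1<\rho_p$ for every $p>1$. If $n=1$, then $\rho_p=2^{1-1/p}$. If $n\ge3$, then $\rho_p\le2^{r-2}$ and $\rho_2<2^{r-2}$.
\end{proposition}

The proof is given in the Appendix.

\begin{definition}
The \emph{smoothness exponent} of the prediction is $s(p):=r-\log_2\rho_p$. We write $s$ when $p$ is understood.
\end{definition}

In particular,
\begin{equation}\label{eq:s}
1<s(p)<s(1)\le r\quad\text{for }1<p<\infty,\qquad s(2)>2\quad\text{for }n\ge3 .
\end{equation}

\subsection{Differences of predicted data}

We first check that the one-sided boundary rules do not affect \eqref{eq:growth}.

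\begin{lemma}\label{lem:interval}
Let $d=1$ and $v=P_k^L\varepsilon$. Then $\|\partial^rv\|_p\asymp2^{(L-k)(r-s)}\|\partial^r\varepsilon\|_p$. If $k<L$, then also $\|\partial^rv\|_p\asymp h_L\|\partial^{r+1}v\|_p$.
\end{lemma}

\begin{proof}
Extend $\varepsilon=(\varepsilon_0,\dots,\varepsilon_J)$ to $\Z$ by the polynomials of degree $n$ through its first $r$ and its last $r$ values. The boundary rules are the centered rule applied to this extension. The centered $r$-th differences $w$ of the extension are supported in $[r/2,J-r/2]$, where they coincide with those of $\varepsilon$.

Since $q$ has degree $r/2-1$, the sequence $Qw$ is supported in $[r/2+1,\,2J-r/2-1]$. The refined sequence is therefore again the polynomial extension of its restriction to the interval. By induction, $Q^{L-k}w$ is the vector $\partial^rv$ padded with zeros. If $k<L$, the first and last entries of this vector vanish, so $\Delta Q^{L-k}w$ is $h_L\partial^{r+1}v$ padded with zeros. Now apply \eqref{eq:growth}.
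\end{proof}

\begin{lemma}\label{lem:inverse}
Let $1\le p<\infty$, $0\le m\le r$ and $B_{m,p}(j):=\sum_{i=0}^j2^{i(m-s(p))}$. Then
\begin{equation}\label{eq:inverse}
\|P_k^L\varepsilon\|_{m,p}\lesssim h_k^{-m}B_{m,p}(L-k)\,\|\varepsilon\|_p .
\end{equation}
If $p>1$, then $\|P_k^L\varepsilon\|_p\asymp\|\varepsilon\|_p$.
\end{lemma}

\begin{proof}
Let $d=1$. By locality, we may cut off the polynomial extension of $\varepsilon$ a bounded number of nodes outside the interval and work on the line. Let $v^i$ be the data after $i$ refinements, and set $N_m(i):=h_k^m\|\partial^mv^i\|_p/\|\varepsilon\|_p$. We have $N_m(0)\lesssim1$, and $N_r(i)\lesssim2^{i(r-s)}$ by \eqref{eq:growth}.

For $m<r$, the $m$-th divided differences are refined with the symbol $2\cos^{r-m}(\xi/2)q(\xi)$, up to a shift. This symbol equals $2$ at $0$ and vanishes at $\pi$. So each new entry is a combination of nearby old entries with weights that add up to one. Comparing with the sequence in which each old entry is repeated twice, we get
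\[
N_m(i+1)\le N_m(i)+C\,2^{-i}N_{m+1}(i).
\]
Since $\sum_{i<j}2^{-i}B_{m+1,p}(i)\le2B_{m,p}(j)$, downward induction on $m$ gives $N_m\lesssim B_{m,p}$.

For $d>1$ we apply this bound in each variable and use
\[
\prod_{l=1}^dB_{\alpha_l,p}(j)\le\sum_{0\le i_1,\dots,i_d\le j}2^{|\alpha|\max_li_l-s(i_1+\dots+i_d)}\lesssim B_{|\alpha|,p}(j).
\]

For the last claim it suffices to take $d=1$. The upper bound is \eqref{eq:inverse} with $m=0$. For the lower bound, let $v=P_k^L\varepsilon$ and compare $|v|^p$ at each coarse node with its mean on an adjacent coarse cell. This gives
\[
\|\varepsilon\|_p^p\lesssim\|v\|_p^p+h_k\|v\|_p^{p-1}\|\partial v\|_p\lesssim\|v\|_p^p+\|v\|_p^{p-1}\|\varepsilon\|_p ,
\]
where we used \eqref{eq:inverse} with $m=1<s$. Since $p>1$, we conclude that $\|\varepsilon\|_p\lesssim\|v\|_p$.
\end{proof}

For data $z$ on $\cG^L$, let $e^\ell:=z|_{\cG^\ell}-P_{\ell-1}^\ell(z|_{\cG^{\ell-1}})$ be the prediction errors. Since $z-I_kz=\sum_{\ell=k+1}^LP_\ell^Le^\ell$, Lemma~\ref{lem:inverse} gives
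\begin{equation}\label{eq:jackson}
\|z-I_kz\|_{m,p}\lesssim\sum_{\ell=k+1}^Lh_\ell^{-m}B_{m,p}(L-\ell)\,\|e^\ell\|_p .
\end{equation}

\section{MR/OPT When The Finest Level Grows}\label{sec:main}

As in the experiments of \cite{DL}, the boundary values are kept fixed. After a translation of the objective we may take the initial guess to be zero. By \cite[Lemma 1]{DL}, the $k$-th step then computes a minimizer $z^{L,k+1}$ of $F_L$ over
\[
\Xi_k:=P_k^LX_k,\qquad \Xi_0\subset\Xi_1\subset\dots\subset\Xi_L=X_L .
\]
If there are several global minimizers, any of them may be chosen. In this section we fix $1<p<\infty$ and $1\le m\le r$, and we write
\[
\sigma=\sigma_{k,L}=h_k^{r-s}h_L^{s-m}=h_L^{r-m}\,2^{(L-k)(r-s)} .
\]

\subsection{The error law}

Locking comes from the following inequality. When $\sigma$ is large, it forces predicted data of bounded energy to be almost polynomial.

\begin{lemma}\label{lem:rigid}
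If $k<L$ and $v\in\Xi_k$, then
\[
\dist_p(v,\Q_n)\lesssim\sigma^{-1}h_L^{r+1-m}\sum_{i=1}^d\|\partial_i^{r+1}v\|_p\lesssim\sigma^{-1}\|v\|_{m,p}.
\]
\end{lemma}

\begin{proof}
Let $d=1$ and $v=P_k^L\varepsilon$. Let $T\in\Q_n$ interpolate $\varepsilon$ at the first $r$ nodes. Summing $r$ times gives $\|\varepsilon-T\|_p\lesssim\|\partial^r\varepsilon\|_p$. Since $P_k^L$ is bounded and reproduces $T$, the same bound holds for $\|v-T\|_p$.

The discrete least-squares projection $\Pi$ onto $\Q_n$ is bounded in $\|\cdot\|_p$, uniformly in $L$. By Lemma~\ref{lem:interval},
\[
\|v-\Pi v\|_p\lesssim\|\partial^r\varepsilon\|_p\asymp\sigma^{-1}h_L^{r+1-m}\|\partial^{r+1}v\|_p .
\]
For $d>1$ we apply this on each line of $\cG^L$ and use $I-\Pi_1\cdots\Pi_d=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$. The second inequality of the lemma holds because $h_L\partial_i$ has norm at most $2$.
\end{proof}

\begin{theorem}\label{thm:law}
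Suppose that the solutions of \eqref{eq:problem} satisfy $\|z_{\min}\|_{r+1,\infty}\le M$ and $\dist_p(z_{\min},\Q_n)\ge1/M$, with $M$ independent of $L$. Then, for all large $L$ and all $0\le k<L$,
\begin{align}
\dist_{m,p}(z_{\min},\Xi_k)&\lesssim h_k^{r-m}&&\text{if }m<s,\label{eq:good}\\
\dist_{m,p}(z_{\min},\Xi_k)&\asymp\min\{1,\sigma_{k,L}\}&&\text{if }m>s.\label{eq:bad}
\end{align}
Suppose also that $F_L(z)-F_L(z_{\min})\asymp\|z-z_{\min}\|_{m,p}^\gamma$ for some $\gamma>0$. Then the same estimates hold for $\|z^{L,k+1}-z_{\min}\|_{m,p}$. In the case $m>s$ we also have $\|z^{L,k+1}-z_{\min}\|_\infty\gtrsim1$ whenever $\sigma_{k,L}$ exceeds a fixed constant.
\end{theorem}

\begin{proof}
A one-dimensional prediction error is a local functional that annihilates $\Q_n$. It is therefore a fixed combination of undivided $r$-th differences. The divided differences on $\cG^\ell$ are averages of those on $\cG^L$. Treating one variable at a time, we obtain $\|e^\ell\|_\infty\lesssim h_\ell^r$ for $z=z_{\min}$.

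If $m<s$, then $B_{m,p}$ is bounded and \eqref{eq:jackson} gives \eqref{eq:good}. If $m>s$, it gives the bound $\sum_{\ell>k}h_\ell^{r-s}h_L^{s-m}\lesssim\sigma$, because $s<r$. Since $0\in\Xi_k$, the upper bound in \eqref{eq:bad} follows.

For the lower bound, take $v\in\Xi_k$ and put $E:=\|z_{\min}-v\|_{m,p}$. Then
\[
h_L^{r+1-m}\|\partial_i^{r+1}v\|_p\lesssim E+h_L^{r+1-m}.
\]
Using Lemma~\ref{lem:rigid} and $\sigma\ge h_L^{r-m}$, we get
\[
1/M\le E+\dist_p(v,\Q_n)\le E+C\,(E/\sigma+h_L).
\]
For large $L$ this implies $E\gtrsim\min\{1,\sigma\}$.

Under the hypothesis on $F_L$, the point $z^{L,k+1}$ is a best approximation from $\Xi_k$ up to a constant factor. In particular $\|z^{L,k+1}\|_{m,p}\lesssim1$, and Lemma~\ref{lem:rigid} gives $\|z^{L,k+1}-z_{\min}\|_p\ge1/M-C/\sigma$.
\end{proof}

The lower bound in \eqref{eq:bad} is a property of the space $\Xi_k$, so no choice of optimizer can avoid it.

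\subsection{The limit problem}

From now on $s<m\le r$. Let $\nabla^mz(x)$ be the vector of the differences $\partial^\alpha z$ with $|\alpha|=m$. Each entry may be evaluated with a fixed shift of its stencil, so centered differences are allowed. An entry is set to zero if its stencil leaves $\overline\Omega$. We denote by $\be_i$ the unit vector of the entry $\partial_i^m$, and we consider
\[
F_L(z)=h_L^d\sum_{x\in\cG^L}W\big(x,\nabla^mz(x)\big)+G_L(z).
\]

Let $\cX:=W^{m,p}(\Omega)\cap W_0^{1,p}(\Omega)$. For $z_L\in X_L$ we write $z_L\rightharpoonup u$ if $\|z_L\|_{m,p}$ is bounded and the piecewise constant extensions of $z_L$ converge to $u$ in $L^p$. Then $u\in\cX$ and $\nabla^mz_L\to D^mu$ weakly in $L^p$. By the discrete Rellich theorem, every bounded sequence has a subsequence of this kind. We make three assumptions.

\begin{itemize}
\item[(H1)] $W(x,\cdot)$ is convex and $0\le W(x,\xi)\le C(1+|\xi|^p)$. For a modulus of continuity $\omega$,
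\[
|W(x,\xi)-W(x',\xi)|\le\omega(|x-x'|)(1+|\xi|^p).
\]
The limits $a_i(x):=\lim_{|b|\to\infty}|b|^{-p}W(x,b\be_i)$ exist and are positive on $\overline\Omega$.
\item[(H2)] Each $G_L$ is continuous. There is a continuous functional $G$ on $\cX$ such that $G_L(z_L)\to G(u)$ whenever $z_L\rightharpoonup u$, possibly along a subsequence.
\item[(H3)] For each $C$, the sets $\{F_L\le C\}$ are bounded in $\|\cdot\|_{m,p}$, uniformly in $L$.
\end{itemize}
The lower-order part $G_L$ need not be convex. For $0\le t<\infty$ and $u\in\cX$ we define
\[
W_t[u]:=W(x,D^mu)+t\sum_{i=1}^da_i(x)|D_i^ru|^p,\qquad F^t(u):=\int_\Omega W_t[u]\,dx+G(u).
\]
If $t>0$ and some $D_i^ru\notin L^p$, we set $F^t(u)=+\infty$. The original functional is $F:=F^0$. Finally, $F^\infty$ equals $F$ on $\Q_n\cap\cX$ and $+\infty$ elsewhere.

The parameter $t$ comes from a single monomial. Sample $x^r/r!$ on $h_k\Z$, refine $L-k$ times with the centered rule, and subtract $x^r/r!$. The resulting error $\chi$ is $h_k$-periodic, because polynomials of degree $n$ are reproduced. With $\E$ denoting the mean over a period, we put
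\[
\theta:=\partial^m\chi,\qquad t_{k,L}:=\E|\theta|^p .
\]
Notice that $\E\theta=0$. The second claim of the next lemma says that $\theta$ concentrates on a small part of each cell.

\begin{lemma}\label{lem:theta}
For $k<L$ we have $t_{k,L}\asymp\sigma^p$. Moreover, $\E|\theta|/\sigma\to0$ as $L-k\to\infty$.
\end{lemma}

\begin{proof}
Let $j=L-k$. On $[0,h_k]$, only data of size $O(h_k^r)$ contribute to $\chi$. So \eqref{eq:inverse}, which was proved on the line, gives
\[
t_{k,L}^{1/p}\lesssim h_k^{r-m}B_{m,p}(j)\asymp\sigma,\qquad \E|\theta|\lesssim h_k^{r-m}B_{m,1}(j).
\]
Since $s(1)>s(p)$ and $m>s(p)$, we have $B_{m,1}(j)/B_{m,p}(j)\to0$.

Up to a shift, $\Delta^{r+1-m}\theta=h_L^{r-m}\Delta Q^j\mathbf 1$, where $\mathbf 1$ is the constant sequence. Applying \eqref{eq:growth} to longer and longer truncations of $\mathbf 1$ gives $\E|\Delta Q^j\mathbf 1|^p\asymp\rho_p^{jp}$. Hence $t_{k,L}\gtrsim\sigma^p$.
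\end{proof}

In the next two statements, $L\to\infty$ (possibly along a subsequence), the level $k<L$ depends on $L$, and
\begin{equation}\label{eq:cases}
\text{either } s<m\le n,\quad\text{or } m=n+1,\ p=2 \text{ and } W(x,\cdot)\text{ is a quadratic form.}
\end{equation}

\begin{proposition}\label{prop:smooth}
Assume (H1), \eqref{eq:cases} and $t_{k,L}\to t<\infty$. Let $U\subset\overline\Omega$ be a closed box, and let $\varphi_L\to\varphi$ in $C^{r+1}$ on a neighborhood of $U$ in $\overline\Omega$. Then $k\to\infty$ and
\[
h_L^d\sum_{x\in\cG^L\cap U}W(x,\nabla^mI_k\varphi_L)\longrightarrow\int_UW_t[\varphi]\,dx .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:theta}, $\sigma$ is bounded. Since $m>s$, this forces $k\to\infty$. We shall use that, by convexity and growth,
\begin{equation}\label{eq:lip}
|W(x,\xi)-W(x,\xi')|\lesssim(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'| .
\end{equation}

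Let $K$ be a half-open cell of $\cG^k$ with corner $c$. Suppose that $\psi=O(h_k^{r+j})$ within distance $O(h_k)$ of $K$. By locality and \eqref{eq:inverse}, the $L^p$ mean of $\nabla^mI_k\psi$ over the fine nodes of $\overline K$ is then $O(h_k^j\sigma)$.

We first apply this with $j=0$ to the remainder of the Taylor polynomial of degree $n$ of $\varphi_L$ at $c$. It shows that the $L^p$ mean of $\nabla^mI_k\varphi_L$ is bounded on every cell. So the cells within distance $O(h_k)$ of $\partial U$ can be discarded.

On the remaining cells we take $j=1$ and the Taylor polynomial of degree $r$. Its only monomials outside $\Q_n$ are the pure powers $(x_i-c_i)^r$. Therefore
\[
\nabla^mI_k\varphi_L(x)=D^m\varphi(c)+\sum_{i=1}^dD_i^r\varphi(c)\,\theta_i\,\be_i+o(1)
\]
in $L^p$ mean over $K$, uniformly in $K$. Here $\theta_i$ is a fixed shift of $\theta(x_i)$. When $x$ is uniformly distributed on the fine nodes of $K$, the $\theta_i$ are independent copies of $\theta$.

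By \eqref{eq:lip} and the convergence of Riemann sums, it remains to prove that
\begin{equation}\label{eq:cell}
\E\,W\Big(c,\xi+\sum_ib_i\theta_i\be_i\Big)\longrightarrow W(c,\xi)+t\sum_ia_i(c)|b_i|^p
\end{equation}
locally uniformly in $(c,\xi,b)$. The left-hand sides are equicontinuous, so pointwise convergence suffices. If $W(c,\cdot)$ is a quadratic form, \eqref{eq:cell} follows from independence and $\E\theta=0$.

Now let $m\le n$. Then $\E|\theta|\to0$. Indeed, this is clear if $t=0$. If $t>0$, then $L-k\to\infty$ and Lemma~\ref{lem:theta} applies. Choose $M_L\to\infty$ with $M_L^{p-1}\E|\theta|\to0$. Let $\mathcal A_i$ be the event that $|\theta_i|>M_L$ and $|\theta_l|\le M_L$ for all $l\ne i$. These events are disjoint, and their probabilities tend to zero. By independence,
\[
\E\big(|\theta_i|^p\,1_{\mathcal A_i^c}\big)\le M_L^{p-1}\E|\theta|+d\,t_{k,L}\,\E|\theta|/M_L\longrightarrow0 .
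\]
By \eqref{eq:lip}, we may thus replace $\theta_i$ by $\theta_i1_{\mathcal A_i}$ in \eqref{eq:cell}. The integrand then equals $W(c,\xi)$ outside the events $\mathcal A_i$. On $\mathcal A_i$ it equals $(a_i(c)|b_i|^p+o(1))|\theta_i|^p$. This proves \eqref{eq:cell}.
\end{proof}

The splitting \eqref{eq:cell} is in the spirit of the Brezis--Lieb lemma \cite{BL}. To pass from smooth functions to minimizers we follow the usual scheme of $\Gamma$-convergence \cite{Braides}.

\begin{theorem}\label{thm:limit}
Assume (H1)--(H3), \eqref{eq:cases} and $t_{k,L}\to t\in[0,\infty]$. Then
\[
F_L(z^{L,k+1})\longrightarrow\min_{\cX}F^t .
\]
Every subsequence of the sub-optimal solutions has a further subsequence along which $z^{L,k+1}\rightharpoonup u$, where $u$ minimizes $F^t$.
\end{theorem}

\begin{proof}
Write $v_L=z^{L,k+1}=P_k^L\varepsilon_L$. Since $F_L(v_L)\le F_L(0)\le C$, we may assume that $v_L\rightharpoonup u$. It suffices to show that
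\begin{equation}\label{eq:gamma}
F^t(u)\le\liminf F_L(v_L),\qquad\limsup F_L(v_L)\le\inf F^t .
\end{equation}

If $t=\infty$, Lemmas~\ref{lem:rigid} and~\ref{lem:theta} give $u\in\Q_n$. The first inequality is then the weak lower semicontinuity of convex integrals, together with (H2). The second holds because $\Xi_k$ contains the samples of every element of $\Q_n\cap\cX$. From now on $t<\infty$, so $k\to\infty$.

\emph{Lower bound.} We first claim that
\begin{equation}\label{eq:weak}
h_k^d\sum_y\varepsilon_L(y)\psi(y)\longrightarrow\int_\Omega u\psi\qquad\text{for all }\psi\in C_c^\infty(\Omega).
\end{equation}
For a node $y$ away from the boundary, the prediction of the unit datum at $y$ is supported within distance $O(h_k)$ of $y$. Its discrete integral is $h_k^d$, and its $\|\cdot\|_1$ norm is $O(h_k^d)$. So the left-hand side of \eqref{eq:weak} differs from $h_L^d\sum_xv_L(x)\psi(x)$ by $O(h_k\|\varepsilon_L\|_1)$. The claim follows, since $\|\varepsilon_L\|_p\lesssim1$ by Lemma~\ref{lem:inverse}.

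Fix a closed box $U\subset\Omega$ and a mollifier $\eta_\delta\ge0$ of radius $\delta<\frac12\dist(U,\partial\Omega)$. Put
\[
S_k:=\sum_{y\in h_k\Z^d}\eta_\delta(y),\qquad\varphi_L(x):=S_k^{-1}\sum_{y\in\cG^k}\eta_\delta(x-y)\,\varepsilon_L(y).
\]
All derivatives of $\varphi_L$ are bounded uniformly in $L$. By \eqref{eq:weak}, $\varphi_L\to\eta_\delta*u$ in $C^{r+1}$ near $U$. Away from the boundary, prediction commutes with translations by $h_k\Z^d$. Hence, near $U$ and for large $L$,
\[
I_k\varphi_L=S_k^{-1}\sum_{y\in h_k\Z^d}\eta_\delta(y)\,v_L(\cdot-y).
\]
Jensen's inequality, (H1) and Proposition~\ref{prop:smooth} now give
\[
\int_UW_t[\eta_\delta*u]\le\liminf\,h_L^d\sum_{x\in\cG^L}W(x,\nabla^mv_L)+C\omega(\delta).
\]
The $a_i$ are continuous and positive. So, if $t>0$, this inequality shows that $D_i^ru\in L^p(\Omega)$. We let $\delta\to0$, then let $U$ exhaust $\Omega$, and use (H2). This proves the first inequality in \eqref{eq:gamma}.

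\emph{Upper bound.} Let $\varphi\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$. Then $I_k\varphi\in\Xi_k$, and $I_k\varphi\rightharpoonup\varphi$ by \eqref{eq:jackson}. Proposition~\ref{prop:smooth} and (H2) give $\limsup F_L(v_L)\le F^t(\varphi)$.

It remains to check that such $\varphi$ are dense in $\cX$, and in $\{u\in\cX: D_i^ru\in L^p\text{ for all }i\}$ with its natural norm. In one variable, let $f\mapsto\tilde f$ be an extension operator that is bounded on $W^{j,p}$ for $0\le j\le r$. Let $f_\delta$ be the convolution of $\tilde f$ with a smooth kernel of radius $\delta$ that reproduces $\Q_n$. With a smooth cutoff $\zeta$ such that $\zeta(0)=1$, set
\[
R_\delta f(x):=f_\delta(x)-f_\delta(0)\,\zeta(x/\delta)-f_\delta(1)\,\zeta((1-x)/\delta).
\]
Let $f\in W^{j,p}(0,1)$, with zero boundary values if $j\ge1$. Taylor's formula gives $|f_\delta(0)|\lesssim\delta^{j-1/p}\|\tilde f^{(j)}\|_{L^p(-\delta,\delta)}$, and likewise at $1$. So the operators $R_\delta$ are uniformly bounded on each of these spaces and converge strongly to the identity. Applying $R_\delta$ in each variable gives the required approximations.
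\end{proof}

\begin{corollary}\label{cor:critical}
Assume (H1)--(H3) and \eqref{eq:cases}, and suppose that no minimizer of $F$ belongs to $\Q_n$. Let
\[
k^*:=\frac{m-s(p)}{n+1-s(p)}\,L .
\]
Then, for levels $k<L$ depending on $L$, we have $F_L(z^{L,k+1})\to\min F$ if and only if $k-k^*\to+\infty$. If $k-k^*\to-\infty$, all limit points of $z^{L,k+1}$ belong to $\Q_n$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:theta}, $t_{k,L}\asymp2^{p(r-s)(k^*-k)}$. The penalty vanishes only on $\Q_n$, so $\min F^t>\min F$ for $0<t\le\infty$. Apply Theorem~\ref{thm:limit} along the subsequences on which $t_{k,L}$ converges in $[0,\infty]$.
\end{proof}

To summarize, a prediction that is rougher than the objective creates oscillations proportional to the derivatives of order $n+1$ of the data. The objective charges for these oscillations, and the optimizer responds by keeping those derivatives small. The charge becomes negligible only above the level $k^*$.

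\section{Examples}\label{sec:examples}

\subsection{Quadratic problems}

Let $d=1$, $u_0(x)=\sin\pi x$ and
\[
F_L(z)=\|\partial^m(z-u_0)\|_2^2+\|z-u_0\|_2^2 .
\]
The cases $m=3$ and $m=4$ are models of minimum-jerk and minimum-snap problems. Theorem~\ref{thm:law} applies with $p=2$, and so does Theorem~\ref{thm:limit} when $m>s$.

By \eqref{eq:means} below, $\rho_2^2$ is the leading eigenvalue of the operator $\cT_{q^2}$. For $n=3$ we have $q=2-\cos\xi$, and this operator acts on the span of $1$ and $\cos\xi$ by the matrix $\left(\begin{smallmatrix}9&-4\\1&-4\end{smallmatrix}\right)$. Hence $\rho_2^2=(5+3\sqrt{17})/2$. For $n=5$ the same computation gives $\rho_2^2\approx50.20$. The table shows the locked fraction $k^*/L$ of the levels, with $0$ standing for the case $m<s$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$n$ & $s(2)$ & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m=5$ & $m=6$\\\hline
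1 & 1.5 & 0 & 1 & & & & \\\hline
3 & 2.441 & 0 & 0 & 0.359 & 1 & & \\\hline
5 & 3.175 & 0 & 0 & 0 & 0.292 & 0.646 & 1\\\hline
\end{tabular}
\end{center}

These problems are strictly convex and have an analytic solution. Yet, when $m>s$, their maximum-norm error stays bounded away from zero up to the level $k^*-O(1)$. So the constant in the $O(h_k^{n+1})$ estimate of \cite{DL} cannot in general be chosen independently of $L$.

\subsection{The MOREBV problem}

Let $d=2$, let $A$ be the five-point negative Laplacian on $X_L$, and let $g(x,z):=\frac12(z+x_1+x_2+1)^3$. Up to the factor $h_L^2$, the MOREBV objective of \cite{DL} is
\[
F_L(z)=\|R(z)\|_2^2,\qquad R(z):=Az+g(\cdot,z)\ \text{ at the interior nodes.}
\]
We write $\langle\cdot,\cdot\rangle$ for the inner product of $\|\cdot\|_2$. We use the standard discrete inequalities
\[
\|z\|_{2,2}\asymp\|Az\|_2,\qquad\|z\|_\infty^2\lesssim\|z\|_2\|Az\|_2,\qquad\|yz\|_{2,2}\lesssim\|y\|_{2,2}\|z\|_{2,2},
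\]
valid for $z\in X_L$ and any grid function $y$. We also use that bounded sets for $\|\cdot\|_{2,2}$ are uniformly H\"older continuous, and the maximum principle $|(A+c)^{-1}f|\le A^{-1}|f|$ for $c\ge0$.

\begin{lemma}\label{lem:morebv}
The function $F_L$ has exactly one critical point $z_{\min}$, and it satisfies (H3) with $m=p=2$. On any set where $\|z\|_\infty$ is bounded, $F_L(z)\asymp\|z-z_{\min}\|_{2,2}^2$.
\end{lemma}

\begin{proof}
Since $g_z\ge0$, the Jacobian $A+g_z(\cdot,z)$ is invertible. So the critical points of $F_L$ are the zeros of $R$. There is exactly one, because $R$ is the gradient of a strongly convex function.

We have $R(z)=(A+c)(z-z_{\min})$, where $c\ge0$ is the mean of $g_z$ between $z_{\min}$ and $z$. The maximum principle gives $\|z-z_{\min}\|_\infty\lesssim\|R(z)\|_2$. Taking $z=0$ bounds $z_{\min}$, and then the sublevel sets are bounded in $\|\cdot\|_\infty$. For bounded $z$ the coefficient $c$ is bounded, so $\|R(z)\|_2\asymp\|A(z-z_{\min})\|_2$. In particular $\|z_{\min}\|_{2,2}\lesssim1$, and (H3) follows.
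\end{proof}

\begin{theorem}\label{thm:morebv}
Apply MR/OPT to MOREBV with zero initial guess.
\begin{enumerate}
\item Let $n=1$. Then $\|z^{L,k+1}\|_\infty\lesssim2^{k-L}$. If $j=L-k\ge1$ is fixed and $L\to\infty$, the limit points of $z^{L,k+1}$ minimize
\[
\int_\Omega\big(g(x,u)-D_1^2u-D_2^2u\big)^2+(2^j-1)\big(|D_1^2u|^2+|D_2^2u|^2\big)\,dx
\]
over $H^2(\Omega)\cap H_0^1(\Omega)$.
\item Let $n\ge3$. Then $\|z^{L,k+1}-z_{\min}\|_\infty\lesssim h_k^2$ for all $k\le L$. Conversely, for all $k$,
\[
\liminf_{L\to\infty}\|z^{L,k+1}-z_{\min}\|_\infty\gtrsim h_k^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $v=z^{L,k+1}=P_k^L\varepsilon$. By Lemma~\ref{lem:morebv}, $\|v\|_{2,2}\lesssim1$.

\emph{The case $n=1$.} Put $E:=\|\partial_1^2\varepsilon\|_2+\|\partial_2^2\varepsilon\|_2$. Since $\rho_2=\sqrt2$ and $\rho_1=1$, Lemmas~\ref{lem:interval} and~\ref{lem:inverse} give $\|Av\|_2^2\gtrsim2^{L-k}E^2$ and $\|Av\|_1\lesssim E$. Also $\|v\|_\infty=\|\varepsilon\|_\infty\lesssim E$. Expanding the square,
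\[
0\ge F_L(v)-F_L(0)\ge\|Av\|_2^2-C\|Av\|_1-C\|v\|_\infty .
\]
Hence $E\lesssim2^{k-L}$, which proves the first claim.

The second claim is Theorem~\ref{thm:limit} with $W=(\xi\cdot\be_1+\xi\cdot\be_2)^2$ and $G_L(z)=F_L(z)-\|Az\|_2^2$. Here (H2) holds because $z_L\rightharpoonup u$ implies uniform convergence of $z_L$ and weak convergence of $Az_L$. The function $\theta$ equals $2^j-1$ at one node per period and $-1$ at the other $2^j-1$ nodes. So $t_{k,L}=2^j-1$.

\emph{Approximation for $n\ge3$.} Now $B_{2,2}$ is bounded, by \eqref{eq:s}. By the Bramble--Hilbert lemma, the samples of $\varphi\in H^a(\Omega)$ have prediction errors
\begin{equation}\label{eq:BH}
\|e^\ell\|_2\lesssim h_\ell^a\|\varphi\|_{H^a},\qquad a=2,4 .
\end{equation}
The sine interpolant of $\psi\in X_L$ has $H^4$ norm comparable to $\|A^2\psi\|_2$. So \eqref{eq:jackson} gives
\begin{equation}\label{eq:dualapprox}
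\|\psi-I_k\psi\|_{2,2}\lesssim h_k^2\|A^2\psi\|_2 .
\end{equation}

We claim that
\begin{equation}\label{eq:primal}
\|z_{\min}-I_kz_{\min}\|_{2,2}\lesssim h_k .
\end{equation}
The function $f:=g(\cdot,z_{\min})-g(\cdot,0)$ belongs to $X_L$ and satisfies $\|Af\|_2\lesssim1$. We have $z_{\min}=-A^{-1}f-A^{-1}g(\cdot,0)$, and the first term is covered by \eqref{eq:dualapprox}.

For the second term, choose a polynomial $T$ of degree five, with coefficients bounded in $L$, whose five-point negative Laplacian is $g(\cdot,0)$. After subtracting a bilinear function, $T$ vanishes at the corners. Then $T-A^{-1}g(\cdot,0)$ is discrete harmonic. It is the sum of four functions, one for each side, of the type
\[
\sum_{1\le\nu<1/h_L}c_\nu\sin(\nu\pi x_1)\frac{\sinh(\lambda_\nu x_2)}{\sinh\lambda_\nu},\qquad\sinh\frac{\lambda_\nu h_L}2=\sin\frac{\nu\pi h_L}2 .
\]
Here $\lambda_\nu\asymp\nu$, and the $c_\nu$ are the discrete sine coefficients of $T(\cdot,1)$. Three summations by parts give $|c_\nu|\lesssim\nu^{-3}$.

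The terms of this sum are orthogonal in $H^a$, with norms $O(\nu^{a-7/2})$. So the part with $\nu\le1/h_\ell$ has $H^4$ norm $O(h_\ell^{-1})$, and the rest has $H^2$ norm $O(h_\ell)$. By \eqref{eq:BH}, the prediction errors are $O(h_\ell^3)$. Now \eqref{eq:jackson} gives \eqref{eq:primal}.

\emph{Upper bound for $n\ge3$.} Let $e:=v-z_{\min}$. Since $F_L(v)\le F_L(I_kz_{\min})$, Lemma~\ref{lem:morebv} and \eqref{eq:primal} give $\|Ae\|_2\asymp\|R(v)\|_2\lesssim h_k$. We improve this by the Aubin--Nitsche argument.

We have $R(v)=(A+c)e$ with $c\ge0$ bounded. With $c':=g_z(\cdot,v)$, stationarity on $\Xi_k$ reads $\langle R(v),(A+c')y\rangle=0$ for all $y\in\Xi_k$. Let $\phi:=(A+c)^{-1}e$ and $\psi:=(A+c')^{-1}\phi$. Then $\|A\phi\|_2+\|A\psi\|_2\lesssim\|e\|_2$. Since $\|c'\|_{2,2}\lesssim1$, we also have
\[
\|A^2\psi\|_2=\|A\phi-A(c'\psi)\|_2\lesssim\|e\|_2 .
\]
By \eqref{eq:dualapprox},
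\[
\|e\|_2^2=\langle R(v),(A+c')(\psi-I_k\psi)\rangle\lesssim h_k^3\|e\|_2 .
\]
Therefore $\|e\|_\infty^2\lesssim\|e\|_2\|Ae\|_2\lesssim h_k^4$.

\emph{Lower bound for $n\ge3$.} Restrict the limit functions generated by $X_k$ to the corner cell $[0,h_k]^2$, and rescale them to $[0,1]^2$. For large $k$ this gives a finite-dimensional tensor product space $Z$ that does not depend on $k$. Its elements are continuous and vanish on both axes. Write $\Lambda:=D_1^2+D_2^2$.

No $V\in Z$ satisfies $\Lambda V=1$ in $\Omega$ in the sense of distributions. Indeed, by Schwarz reflection of $V-x_1^2/2$, the sections $V(\cdot,x_2)$ with $0<x_2<1$ would be smooth on $[0,1)$. Write $V=\sum_if_i(x_1)\tilde f_i(x_2)$ with both families linearly independent. Each $f_i$ is a linear combination of such sections, hence smooth on $[0,1)$. The same holds for each $\tilde f_i$. So $V$ is smooth at the origin. As it vanishes on both axes, $\Lambda V(0)=0$, a contradiction.

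Thus the functional $\psi\mapsto\int\psi$ is not among the functionals $\psi\mapsto\int V\Lambda\psi$ with $V\in Z$. Since $Z$ is finite-dimensional, there is $\psi\in C_c^\infty(\Omega)$ with $\int\psi=1$ and $\int V\Lambda\psi=0$ for all $V\in Z$. With $\psi_k(x):=h_k^{-2}\psi(x/h_k)$,
\[
\langle v-z_{\min},A\psi_k\rangle=\langle v,A\psi_k\rangle+\langle g(\cdot,z_{\min}),\psi_k\rangle .
\]
Fix $k$ and let $L\to\infty$. The first term on the right tends to zero, because $v$ samples a bounded family in a finite-dimensional space of limit functions. The functions $z_{\min}$ are equicontinuous and $g(0,0)=1/2$. So the second term is eventually at least $1/4$, provided that $k\ge k_0$. The left-hand side is eventually at most $Ch_k^{-2}\|v-z_{\min}\|_\infty$. This proves the bound for $k\ge k_0$. For $k<k_0$ we use $\psi_{k_0}$ and $\Xi_k\subset\Xi_{k_0}$.
\end{proof}

The implementation in \cite{DL} stops when two consecutive sub-optimal solutions are closer than a given tolerance. By Theorem~\ref{thm:morebv}, for $n=1$ and any fixed tolerance, this test is met at the first levels once $L$ is large. The computed solution is then still almost zero.

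\section{Conclusions And Perspectives}\label{sec:concl}

We have identified the continuous problems solved by the steps of MR/OPT when the prediction is rougher than the objective. They are Tikhonov regularizations of the original problem, and the regularization disappears only above the level $k^*$. In practice, the degree should be chosen so that $s(p)>m$. For quadratic growth, the degrees $1$, $3$ and $5$ meet this requirement up to the orders $m=1$, $2$ and $3$, respectively. A least-squares formulation of a second-order equation has $m=2$, which is why linear prediction fails on MOREBV.

Our results do not cover the borderline case $m=s(p)$, or objectives with $p=1$ or $p=\infty$. For $m=n+1$ we have identified the limit only when the leading term is quadratic. We have also assumed that the auxiliary problems are solved exactly, and we have not estimated the cost of solving them. It would be interesting to know whether nonlinear predictions, such as ENO, produce non-convex penalties in the same way.

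\appendix
\section{Proof of Proposition~\ref{prop:growth}}

Let $b^j$ be the result of applying $Q^j$ to the unit impulse at $0$. Then $\widehat{b^j}(\xi)=2^j\prod_{i=0}^{j-1}q(2^i\xi)>0$, and $b^j$ is supported in $|i|\le(2^j-1)(r/2-1)$.

\emph{Step 1: a left inverse.} Fix $a\ge1$ and a window of $2^a$ consecutive integers. We claim that there is $\gamma<1$ such that
\begin{equation}\label{eq:left}
|c|_1\,|w_l|\lesssim\sum_i\gamma^{|l-2^{-a}i|}\,|(c*Q^aw)_i|
\end{equation}
for all bounded $w$, all $l$, and all $c$ supported in the window.

We may assume that $|c|_1=1$. Let $Sw:=c*Q^aw$. Then $S^*S$ is the convolution with symbol
\[
2^{-a}\sum_{2^a\eta=\xi\ (\mathrm{mod}\ 2\pi)}|\widehat c(\eta)|^2\,|\widehat{b^a}(\eta)|^2 .
\]
This symbol is positive, because $\widehat c$ has fewer than $2^a$ zeros. As $c$ varies, the symbols form a compact family of positive trigonometric polynomials of bounded degree. So the Fourier coefficients of their reciprocals decay exponentially, uniformly in $c$. The identity $w=(S^*S)^{-1}S^*Sw$ gives \eqref{eq:left}.

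It follows that $|c|_p|w|_p\lesssim|c*Q^aw|_p$ for all $p$. The choice $a=1$, $c=(1,-1)$ gives $|Qw|_p\lesssim|w|_p\lesssim|\Delta Qw|_p$. This proves the second relation in \eqref{eq:growth}.

\emph{Step 2: two-sided growth.} Take $2^a\ge r$. For $0\le\nu<2^j$ put $c^\nu_l:=b^j_{\nu+2^jl}$. These sequences are supported in $|l|<r/2$, and
\begin{equation}\label{eq:poly}
(Q^jy)_{\nu+2^jl}=(c^\nu*y)_l .
\end{equation}
Let $\kappa_j:=|b^j|_p$. Taking the $\ell^p$ norm over $\nu$ gives $|Q^jw|_p\lesssim\kappa_j|w|_p$. With $y=Q^aw$, Step 1 gives
\[
\kappa_j|w|_p\lesssim|Q^{j+a}w|_p\lesssim|Q^jw|_p .
\]
The choice $w=b^i$ yields $C^{-1}\kappa_i\kappa_j\le\kappa_{i+j}\le C\kappa_i\kappa_j$. Thus $C\kappa_j$ is submultiplicative and $\kappa_j/C$ is supermultiplicative. By Fekete's lemma, $\kappa_j\asymp\lambda^j$ for some $\lambda>0$. This proves \eqref{eq:growth} with $\rho_p:=2^{-1/p}\lambda$.

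\emph{Step 3: bounds for $\rho_p$.} The sequence $b^j$ has $O(2^j)$ nonzero entries, and their sum is $2^j$. So $\rho_1\ge1$, and $\rho_p$ is nondecreasing in $p$ by H\"older's inequality. For $n=1$, the only nonzero entry of $b^j$ is $2^j$, which gives $\rho_p=2^{1-1/p}$.

Let $\cT_fu(\xi):=\sum_{2\eta=\xi}f(\eta)u(\eta)$, where the sum has two terms modulo $2\pi$. Put $Z_j:=\cT_q^j1$. Since $\widehat{b^j}>0$,
\begin{equation}\label{eq:means}
|b^j|_\infty=b^j_0=\frac1{2\pi}\int_0^{2\pi}Z_j,\qquad2^{-j}|b^j|_2^2=\frac1{2\pi}\int_0^{2\pi}\cT_{q^2}^j1 .
\end{equation}
The function $q$ is convex in the variable $\sin^2(\xi/2)$. Hence
\[
\rho_\infty\le\max\cT_q1=1+q(\pi)=1+\binom{r-1}{r/2-1},
\]
which is at most $2^{r-2}$ when $r\ge4$.

Next, $Z_j(\xi)=\sum_{\nu=0}^{2^j-1}\prod_{i=1}^jq(2^{-i}(\xi+2\pi\nu))$. So $|Z_j'|\le\|q'/q\|_\infty Z_j$, and $\max Z_j\lesssim\min Z_j$. The two positive terms that make up $Z_{j+1}=\cT_qZ_j$ therefore have a bounded ratio. Consequently $\cT_{q^2}(Z_j^2)\le\beta Z_{j+1}^2$ for a fixed $\beta<1$. By induction $\cT_{q^2}^j1\le\beta^jZ_j^2$, and \eqref{eq:means} gives
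\begin{equation}\label{eq:strict}
\rho_1\le\rho_2<\rho_\infty .
\end{equation}
In particular, $\rho_2<2^{r-2}$ for $n\ge3$.

\emph{Step 4: $\rho_1<\rho_p$.} Suppose that $\rho_p=\rho_1=:\rho$ for some $1<p<\infty$. For a bounded sequence $w$, consider the step functions
\[
f_j^w(x):=\rho^{-j}\,\big|(Q^jw)_{\lfloor2^jx\rfloor}\big| .
\]
By \eqref{eq:growth} and locality, they are bounded in $L^p(l,l+1)$, uniformly in $j$ and $l$. Fix a Banach limit $\operatorname{LIM}$. Since $L^p$ is reflexive, the formula $\int g_w\psi=\operatorname{LIM}_j\int f_j^w\psi$ defines a function $g_w\ge0$ in $L^p_{\rm loc}$. The map $w\mapsto g_w$ is positively homogeneous and commutes with integer translations. Moreover,
\begin{align}
&g_{Qw}(2x)=\rho\,g_w(x),\label{eq:g1}\\
&\|g_w-g_{w'}\|_{L^p(l,l+1)}\lesssim\max_{|i-l|<r}|w_i-w'_i|,\label{eq:g2}\\
&|w_l|\lesssim\int\gamma^{|x-l|}g_w(x)\,dx.\label{eq:g3}
\end{align}
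The first relation follows from the shift invariance of $\operatorname{LIM}$. The second follows from \eqref{eq:growth} and locality. For the third, take $c=c^\nu$ in \eqref{eq:left} and sum over $\nu$. By \eqref{eq:poly} and $|b^j|_1\asymp(2\rho)^j$, this gives \eqref{eq:g3} with $f^w_{j+a}$ in place of $g_w$, uniformly in $j$. The tails of the integral are uniformly small, so we can pass to the limit.

The function $g_*:=g_{b^0}$ has compact support, and it is nonzero by \eqref{eq:g3}. Choose a Lebesgue point $x_0$ with $g_*(x_0)>0$. Put $l_j:=\lfloor2^jx_0\rfloor$ and $w^j_l:=\rho^{-j}b^j_{l+l_j}$. By \eqref{eq:g1},
\[
g_{w^j}(x)=g_*\big(2^{-j}(x+l_j)\big).
\]
Since $x_0$ is a Lebesgue point, these functions converge to the constant $g_*(x_0)$ in $L^1(\gamma^{|x|}dx)$. By \eqref{eq:g3}, $\limsup_j|w^j_l|\lesssim g_*(x_0)$, uniformly in $l$. So a subsequence of $w^j$ converges entrywise to a bounded sequence $w$.

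By \eqref{eq:g2}, $g_w$ is the constant $g_*(x_0)$, and in particular $w\ne0$. Now \eqref{eq:g1} and \eqref{eq:g3} give $|Q^jw|_\infty\lesssim\rho^j$. By \eqref{eq:growth} with $p=\infty$, this means that $\rho_\infty\le\rho_1$, which contradicts \eqref{eq:strict}. \qed

\end{document}
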